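\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Binom}{\mathrm{Binom}}
\newcommand{\SDP}{\mathrm{SDP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Cluster Recovery by Semidefinite Programming:\\
An Elementary Proof via Walk Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary symmetric stochastic block model, $n$ vertices form two hidden
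clusters of equal size, and edges appear independently with probability
$a\log n/n$ inside a cluster and $b\log n/n$ between the clusters. Hajek, Wu and
Xu, and independently Bandeira, proved that a semidefinite program recovers the
clusters exactly whenever $(\sqrt a-\sqrt b)^2>2$, which is the optimal
threshold. Both proofs rest on sharp theorems about the norm of a random matrix.
We give a short proof from first principles, in which those theorems are replaced
by a two-term recursion for a weighted count of walks. The only probabilistic
inequalities needed are Markov's inequality and the union bound. The same argument
proves the recovery theorem for a planted dense subgraph of linear size.
\end{abstract}

\section{Introduction}

Exact cluster recovery asks for the hidden cluster of every vertex of a random
graph, given one sample of the graph. In the models considered here the vertex
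set is $[n]$ and the edges are independent. Two vertices lying in a common
cluster are adjacent with probability $p$, and any other two with probability
$q$, where
\begin{equation}\label{eq:scaling}
p=\frac{a\log n}{n},\qquad q=\frac{b\log n}{n},\qquad n\to\infty,
\end{equation}
and $a,b\ge0$ are distinct constants. We treat two cluster structures:
\begin{itemize}
\item Binary symmetric stochastic block model: $n$ is even and there are two
clusters of size $n/2$.
\item Planted dense subgraph model: there is one cluster, of size
$K=\lfloor\rho n\rfloor$ for a constant $\rho\in(0,1)$.
\end{itemize}

For the first model, Abbe, Bandeira and Hall \cite{ABH} and Mossel, Neeman and
Sly \cite{MNS} located the information-theoretic threshold at
$(\sqrt a-\sqrt b)^2=2$. Using the matrix Bernstein inequality, \cite{ABH} also
showed that a semidefinite programming (SDP) relaxation succeeds under a stronger
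condition, and conjectured that it succeeds down to the threshold. The conjecture
was proved by Hajek, Wu and Xu \cite{HWX} and by Bandeira \cite{Bandeira}. Fei
and Chen \cite{FC} later determined the error rate of the SDP also below the
threshold. A recent textbook account is \cite[Chapter 12]{BSS}.

The hard step in \cite{HWX,Bandeira} is the estimate
$\|A-\E A\|=O(\sqrt{\log n})$ for the adjacency matrix $A$. In \cite{HWX} it is
derived from a convex-order comparison, symmetrization, Seginer's theorem
\cite{Seginer} and Talagrand's concentration inequality. In \cite{Bandeira} it is
taken from Bandeira and van Handel \cite{BvH}, who compare trace moments with
those of a smaller Gaussian matrix, control that matrix by Slepian's lemma and
Gaussian concentration, and then pass to non-Gaussian entries. The estimate can
also be reached through the Kahn--Szemer\'edi net and discrepancy argument
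\cite{FO,LR} or through the nonbacktracking matrix \cite{BBK}.

In this paper we prove the main theorem of \cite{HWX} without this estimate. Above
the threshold, the in-cluster and cross-cluster degrees of every vertex differ by
order $\log n$, so any bound $\|A-\E A\|=o(\log n)$ is enough. Such slack is
already visible in \cite{HWX}, but the matrix Bernstein inequality gives only
$O(\log n)$ and cannot exploit it. We obtain $O((\log n)^{3/4})$ in half a page,
directly from the trace of a power of $A-\E A$. The observation behind the count
is that \emph{when a walk reuses an edge, naming that edge and its direction
determines two consecutive vertices of the walk}. Two steps then cost as much as
one, and the result is a Fibonacci-type recursion. There is no need to classify
walks by shape, to symmetrize, to bound the maximum degree, or to invoke
concentration of measure.

The trace method goes back to Wigner. Its use for norms, with steps sorted into
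new and repeated edges, is due to F\"uredi and Koml\'os \cite{FKo}; their count
and Vu's refinement \cite{Vu} are designed for degrees that are at least a higher
power of $\log n$. Charging a walk step by step is also familiar from work on
graph matrices, for example \cite{KPX}. What we add is the recursion
\eqref{eq:recursion}, which we have not seen elsewhere. The rest of the proof
condenses known arguments: the dual certificates are those of
\cite{ABH,HWX,Bandeira}, and the projection identity that gives uniqueness in
Lemma~\ref{lmm:sbm} appears in \cite{FC}. Every step is proved below, and no cited
result is used.

\paragraph{Notation}
Throughout, $W=A-\E A$, and $s\in\{\pm1\}$ is the sign of $a-b$. The symbols
$\I$, $\J$ and $\ones$ stand for the identity matrix, the all-one matrix and the
all-one vector. For matrices, $\ip XY=\sum_{i,j}X_{ij}Y_{ij}$,
$\|X\|_1=\sum_{i,j}|X_{ij}|$, and $\|X\|$ is the spectral norm. The relation
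$\succeq$ is the positive semidefinite order and $\ge$ is the entrywise order.
Logarithms are to base $\e$.

\section{Stochastic block model}\label{sec:sbm}

Encode the true clusters by $\sigma\in\{\pm1\}^n$ with $\sigma^\top\ones=0$, and
put $Y^*=\sigma\sigma^\top$. Let $\mathcal Y_n$ be the set of all matrices of this
form. The maximum likelihood estimator maximizes $s\ip AY$ over $\mathcal Y_n$.
The relaxation studied in \cite{HWX} is
\begin{equation}\label{eq:sdp-sbm}
\begin{aligned}
\widehat Y_{\SDP}=\arg\max_Y\ \ & s\ip AY\\
\text{s.t.}\ \ & Y\succeq0,\qquad Y_{ii}=1\ \ (i\in[n]),\qquad \ip\J Y=0 .
\end{aligned}
\end{equation}
We write $\widehat Y_{\SDP}=Y^*$ for the event that $Y^*$ is the unique
maximizer. The main result is the following.

\begin{theorem}[{\cite[Theorem 2]{HWX}}]\label{thm:sbm}
If $(\sqrt a-\sqrt b)^2>2$, then
\[
\min_{Y^*\in\mathcal Y_n}\prob{\widehat Y_{\SDP}=Y^*}
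\ \ge\ 1-n^{1-(\sqrt a-\sqrt b)^2/2+o(1)}\ =\ 1-n^{-\Omega(1)}.
\]
\end{theorem}

\begin{remark}
Our proof covers $a>b$ and $a<b$ together, allows either constant to be zero, and
yields the same error exponent as the proof in \cite{HWX}. Only the auxiliary norm
bound is weaker than its counterpart there. This would matter if $a,b$ were
allowed to approach the threshold as $n$ grows, as in \cite[Remark 3]{HWX}. It has
no effect on the theorem.
\end{remark}

\section{Planted dense subgraph model}\label{sec:pds}

Let $\xi\in\{0,1\}^n$ be the indicator of the cluster $C$, and put
$Z^*=\xi\xi^\top$. Let $\mathcal Z_n$ be the set of such matrices as $C$ ranges
over the $K$-subsets of $[n]$. Here maximum likelihood maximizes $s\ip AZ$ over
$\mathcal Z_n$, and the relaxation in \cite{HWX} is
\begin{equation}\label{eq:sdp-pds}
\begin{aligned}
\widehat Z_{\SDP}=\arg\max_Z\ \ & s\ip AZ\\
\text{s.t.}\ \ & Z\succeq0,\quad Z\ge0,\quad Z_{ii}\le1\ \ (i\in[n]),\quad
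\Tr Z=K,\quad \ip\J Z=K^2 .
\end{aligned}
\end{equation}
For $\tau>0$ define
\[
g(c,\tau)=c-\tau\log\frac{\e c}{\tau}\quad(c>0),\qquad g(0,\tau)=\infty .
\]
If $ab>0$, the number $\tau^*=(a-b)/(\log a-\log b)$ lies strictly between $a$ and
$b$ and satisfies $g(a,\tau^*)=g(b,\tau^*)$. Call this common value $f(a,b)$. If
$ab=0$, set $f(a,b)=\max\{a,b\}$.

\begin{theorem}[{\cite[Theorem 3]{HWX}}]\label{thm:pds}
If $\rho f(a,b)>1$, then
$\min_{Z^*\in\mathcal Z_n}\mathbb P\{\widehat Z_{\SDP}=Z^*\}\ge1-n^{-\Omega(1)}$.
\end{theorem}

By \cite[Theorem 4]{HWX}, every estimator fails when $\rho f(a,b)<1$. That
converse involves neither the SDP nor spectral norms, and we do not revisit it.

\section{Proofs}

We first bound the norm of $W$ and the binomial tails, and then treat the two
models in turn. The proof of Theorem~\ref{thm:sbm} uses only
Theorem~\ref{thm:norm} and Lemmas~\ref{lmm:diff} and~\ref{lmm:sbm}.

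\subsection{Spectrum of a sparse random graph}

\begin{theorem}\label{thm:norm}
Let $A$ be the adjacency matrix of a random graph on $[n]$ with independent edges,
each of probability at most $k/n$, where $k\in[n]$. Then
\[
\prob{\|A-\E A\|\ge5k^{3/4}}\le n\e^{-k}.
\]
\end{theorem}

\begin{proof}
Put $r=\sqrt k$, so that $1\le r\le n$. A \emph{walk} of length $m$ is a sequence
$w=(i_0,\dots,i_m)$ in $[n]$ with consecutive terms distinct. Its $t$-th step uses
the undirected edge $\{i_{t-1},i_t\}$. Let $\nu(w)$ be the number of distinct
edges used, and give $w$ the weight $(r/n)^{\nu(w)}$. Let $N_m$ be the total
weight of all walks of length $m$, closed or not.

Expand $\E\Tr W^{2k}$ as the sum of $\E\prod_{t=1}^{2k}W_{i_{t-1}i_t}$ over closed
walks of length $2k$. The entries above the diagonal are independent and centered,
so a walk that uses some edge exactly once contributes zero. Every other walk has
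$\nu(w)\le k$. Since $|W_{ij}|\le1$, we have
$|\E W_{ij}^\ell|\le\E W_{ij}^2\le r^2/n$ for $\ell\ge2$, so such a walk
contributes at most $(r^2/n)^{\nu(w)}\le r^k(r/n)^{\nu(w)}$. Hence
\begin{equation}\label{eq:trace}
\E\|W\|^{2k}\le\E\Tr W^{2k}\le r^kN_{2k}.
\end{equation}

To bound $N_m$ for $2\le m\le2k$, sort the walks of length $m$ by the step at
which their last edge $\{i_{m-1},i_m\}$ is used for the first time.
\begin{itemize}
\item \emph{Step $m$.} Given $(i_0,\dots,i_{m-1})$, there are at most $n$ choices
of $i_m$, and each multiplies the weight by $r/n$. These walks weigh at most
$rN_{m-1}$ in total.
\item \emph{Step $m-1$.} Then $i_m=i_{m-2}$. Given $(i_0,\dots,i_{m-2})$, there
are at most $n$ choices of $i_{m-1}$, and each multiplies the weight by $r/n$.
These walks weigh at most $rN_{m-2}$.
\item \emph{An earlier step.} Given $(i_0,\dots,i_{m-2})$, the pair
$(i_{m-1},i_m)$ is one of the edges of that walk, in one of two directions. This
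leaves at most $2(m-2)\le4r^2$ choices for the two vertices together, and none
increases the weight because $r/n\le1$. These walks weigh at most $4r^2N_{m-2}$.
\end{itemize}
Adding the three cases and using $r\le r^2$ gives
\begin{equation}\label{eq:recursion}
N_m\le rN_{m-1}+5r^2N_{m-2}.
\end{equation}
As $N_0=n$, $N_1\le nr$ and $3+5\le3^2$, induction yields $N_m\le n(3r)^m$ for all
$m\le2k$. By \eqref{eq:trace} and Markov's inequality,
\[
\prob{\|W\|\ge5r^{3/2}}\le\frac{r^k\cdot n(3r)^{2k}}{(25r^3)^k}
=n\Bigl(\frac9{25}\Bigr)^k\le n\e^{-k}.\qedhere
\]
\end{proof}

For both models we take $k=\lceil(a+b)\log n\rceil$, which lies in $[n]$ for large
$n$, and set $\eta=5k^{3/4}+1$. Then
\begin{equation}\label{eq:eta}
\eta=o(\log n)\qquad\text{and}\qquad\prob{\|W\|+1\ge\eta}\le n^{1-a-b}.
\end{equation}

\subsection{Binomial tails}

Fix $c\ge0$, $\rho>0$ and $\theta\in\mathbb R$. If $X\sim\Binom(m,c\log n/n)$ with
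$m=\rho n+O(1)$, then
\begin{equation}\label{eq:mgf}
\E\,\e^{\theta X}=\Bigl(1+(\e^\theta-1)\frac{c\log n}{n}\Bigr)^m
=n^{\rho c(\e^\theta-1)+o(1)}.
\end{equation}
The next two lemmas are the usual Chernoff bounds that follow from
\eqref{eq:mgf}; compare \cite[Lemma 8]{AFWZ} and \cite[Lemmas 1 and 2]{HWX}.

\begin{lemma}\label{lmm:diff}
Fix $\alpha>\beta\ge0$. Let $X\sim\Binom(m,\alpha\log n/n)$ and
$R\sim\Binom(m',\beta\log n/n)$ be independent, with $m,m'=n/2+O(1)$. If
$t=o(\log n)$, then
\[
\prob{X-R\le t}\le n^{-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}.
\]
\end{lemma}

\begin{proof}
For each fixed $\theta>0$, Markov's inequality and \eqref{eq:mgf} bound the
probability by
\[
\e^{\theta t}\,\E\,\e^{-\theta X}\,\E\,\e^{\theta R}
=n^{-(\alpha+\beta-\alpha\e^{-\theta}-\beta\e^{\theta})/2+o(1)}.
\]
Take $\e^\theta=\sqrt{\alpha/\beta}$ if $\beta>0$, and take $\theta$ arbitrarily
large if $\beta=0$.
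\end{proof}

\begin{lemma}\label{lmm:single}
Let $X$ be as in \eqref{eq:mgf}, fix $\tau>0$, and let
$x=\rho\tau\log n+o(\log n)$. Then $n^{-\rho g(c,\tau)+o(1)}$ is an upper bound on
$\prob{X\le x}$ if $\tau<c$, and on $\prob{X\ge x}$ if $\tau>c$.
\end{lemma}

\begin{proof}
If $c=0$, then $X=0<x$ for large $n$. Otherwise let $\theta=\log(\tau/c)$. In
either case the probability is at most
$\e^{-\theta x}\,\E\,\e^{\theta X}=n^{\rho(\tau-c-\theta\tau)+o(1)}
=n^{-\rho g(c,\tau)+o(1)}$.
\end{proof}

\subsection{Proof for the stochastic block model}

Let $d_i=\sum_jA_{ij}\sigma_i\sigma_j$, the in-cluster degree of vertex $i$ minus
its cross-cluster degree. The following inequality holds for every realization of
the graph.

\begin{lemma}\label{lmm:sbm}
Every $Y$ feasible for \eqref{eq:sdp-sbm} satisfies
\[
s\ip A{Y^*-Y}\ \ge\ \Bigl(\min_i sd_i-\|W\|-1\Bigr)\frac{\|Y^*-Y\|_1}{n}.
\]
\end{lemma}

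\begin{proof}
Let $D=\diag(d_i)$ and $P=\I-\sigma\sigma^\top/n$. By the definition of $d_i$ we
have $(D-A)\sigma=0$, so $D-A=P(D-A)P$. Also $\ip A{Y^*}=\Tr D=\ip DY$. Thus
\[
\ip A{Y^*-Y}=\ip{D-A}{Y}=\ip{D-A}{PYP}.
\]
Now substitute $A=\frac{p+q}2\J+\frac{p-q}2Y^*-p\I+W$. The term in $\J$ drops out
because $P\J P=\J$ and $\ip\J Y=0$. The term in $Y^*$ drops out because
$PY^*P=0$. Since $PYP\succeq0$ and $p\le1$,
\[
s\ip A{Y^*-Y}=\ip{s(D+p\I-W)}{PYP}\ge\Bigl(\min_i sd_i-\|W\|-1\Bigr)\Tr(PYP).
\]
Finally, $|Y_{ij}|\le1$ because $Y\succeq0$ has unit diagonal, and therefore
\[
\Tr(PYP)=n-\frac{\sigma^\top Y\sigma}{n}
=\frac1n\sum_{i,j}(1-\sigma_i\sigma_jY_{ij})=\frac{\|Y^*-Y\|_1}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
By Lemma~\ref{lmm:sbm}, the feasible matrix $Y^*$ is the unique maximizer whenever
$\|W\|+1<\eta<\min_i sd_i$. Each $sd_i$ has the form $X-R$ of
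Lemma~\ref{lmm:diff}, with $\alpha=\max\{a,b\}$, $\beta=\min\{a,b\}$ and
$\{m,m'\}=\{n/2-1,\,n/2\}$. So \eqref{eq:eta} and the union bound give
\[
\prob{\widehat Y_{\SDP}=Y^*}\ge1-n^{1-a-b}-n^{1-(\sqrt a-\sqrt b)^2/2+o(1)}.
\]
This bound does not depend on $\sigma$, and $a+b\ge(\sqrt a-\sqrt b)^2$, so the
theorem follows.
\end{proof}

\subsection{Proof for the planted dense subgraph model}

Let $X_i=\sum_{j\in C}A_{ij}$ be the number of neighbors of $i$ in the cluster.

\begin{lemma}\label{lmm:pds}
Let $\lambda\in\mathbb R$ satisfy $s(\lambda-q)\ge0$, and put
$h_i=s(X_i-\lambda K)$. Suppose that $\|W\|+1<\eta$, that $h_i\ge\eta$ for all
$i\in C$, and that $h_i\le0$ for all $i\notin C$. Then $Z^*$ is the unique
maximizer in \eqref{eq:sdp-pds}.
\end{lemma}

\begin{proof}
Let $M=s(A-\lambda\J)$, so that $M\xi=h$. With $u_i=-h_i(1-\xi_i)$, define
\[
D=\diag\bigl((h_i-\eta)\xi_i\bigr),\qquad
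B=\frac{u\xi^\top+\xi u^\top}{K},\qquad S=D+\eta\I-B-M.
\]
The hypotheses give $D\ge0$ and $B\ge0$. From $u^\top\xi=0$ we get
$\ip B{Z^*}=0$ and $B\xi=u$, and hence $(S\xi)_i=h_i\xi_i-u_i-h_i=0$ for all $i$.
If $Z$ is feasible, then $Z^*-Z$ is orthogonal to $\I$ and $\J$, and its diagonal
is nonnegative on $C$. Therefore
\begin{equation}\label{eq:gap}
s\ip A{Z^*-Z}=\ip M{Z^*-Z}=\ip D{Z^*-Z}+\ip BZ+\ip SZ\ge\ip SZ .
\end{equation}

Let $P=\I-\xi\xi^\top/K$, so that $S=PSP$ and $PBP=PZ^*P=0$. We have
$A=q\J+(p-q)Z^*-\Lambda+W$, where $\Lambda$ is diagonal with each diagonal entry
equal to $p$ or $q$. It follows that
\[
S=P\bigl(D+s(\lambda-q)\J+\eta\I+s(\Lambda-W)\bigr)P\succeq(\eta-\|W\|-1)P .
\]
Thus the right side of \eqref{eq:gap} is positive unless $\ip PZ=0$. In that case
$Z\succeq0$ is a multiple of $\xi\xi^\top$, and $\Tr Z=K$ forces $Z=Z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pds}]
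Choose $\tau$ strictly between $a$ and $b$ such that
\[
\gamma:=\rho\min\{g(a,\tau),g(b,\tau)\}>1 .
\]
If $ab>0$, then $\tau=\tau^*$ will do. If $ab=0$, any small enough $\tau>0$ will
do, because $g(c,\tau)\to c$ as $\tau\downarrow0$ for $c>0$. Since
$g(c,\tau)\le c$ when $\tau<c$, we also have $\gamma\le a+b$.

Put $\lambda=\tau\log n/n$. Then $s(\lambda-q)>0$, and both $\lambda K$ and
$\lambda K+s\eta$ equal $\rho\tau\log n+o(\log n)$. The law of $X_i$ is
$\Binom(K-1,p)$ for $i\in C$ and $\Binom(K,q)$ for $i\notin C$. As
$sb<s\tau<sa$, Lemma~\ref{lmm:single} gives
\[
\prob{h_i<\eta}\le n^{-\gamma+o(1)}\quad(i\in C),\qquad
\prob{h_i>0}\le n^{-\gamma+o(1)}\quad(i\notin C).
\]
By \eqref{eq:eta} and the union bound, the hypotheses of Lemma~\ref{lmm:pds} hold
with probability at least $1-n^{1-\gamma+o(1)}$, whatever the cluster $C$.
\end{proof}

\end{document}
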